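# Sparse firing, power–law projections, and a sharp limit on attractive mean–field models of neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum entropy models that match the covariance of a few projections offer an economical description of large neural populations. Di Carlo, Mignacco, Lynn, and Bialek found that informative projections push these models toward a first–order transition. We determine how much can be gained by any other choice of projections, for models with attractive (positive definite) couplings among the projections. Suppose that each of $N$ neurons fires with probability at most $p<(1-1/\sqrt3)/2$. If the mean–field solution is consistent, then the $j$th largest variance, relative to independent neurons, is at most of order $(N/j)^\gamma$, and $K$ projections lower the mean–field entropy by at most order $K(N/K)^\gamma$. The exponent $\gamma(p)\in(0,1/2)$ is fixed by a zero of the real part of a Hurwitz zeta function. Power–law weights attain both bounds. Up to factors $N^{o(1)}$, the same exponent is sharp without the mean–field approximation in two settings: for the entropy reduction when the free energy is convex and $p\le0.07$, and for the squared width of any continuous limiting distribution in a model with one projection when $p\le0.1$. Denser firing, one repulsive pattern, or a non–quadratic potential can each escape the bound.

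## I. Introduction

Recordings from thousands of neurons call for models with far fewer parameters than there are pairs of cells. Let $s_n=+1$ if neuron $n$ is active and $s_n=-1$ otherwise. A natural strategy is to match the mean of each $s_n$ and the covariance of $K\ll N$ linear projections, and otherwise to maximize the entropy. The result is a generalized Hopfield model [1], which one hopes to solve in mean–field theory.

Di Carlo, Mignacco, Lynn, and Bialek [2, 3] identified an obstacle. When the only projection is the summed activity, and the mean activity is $\mu$, the mean–field solution is consistent only if the variance per neuron obeys

$$\chi\le\chi_{\max}(\mu)=\frac{\mu(1-\mu^2)}{\mu-(1-\mu^2)\,\mathrm{atanh}\,\mu}.\tag{1}$$

Real populations violate this bound, and the fitted free energy acquires a second well. Bimodality in pairwise models was studied earlier in Ref. [4], and the double–well regime of the population model is analyzed further in Ref. [5].

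For general projections, Ref. [2] notes that no analogue of Eq (1) is available, and tests random projections and principal components numerically. In the hippocampus, the consistent ones are almost all uninformative. Is this forced by the form of the model, or could other weights do much better?

Here we show that other weights can do better by a power of $N$, and for attractive models we find the best power. The mechanism behind our example is known from networks with heavy–tailed degrees. Iglói and Turban [6] showed that a first–order Potts transition becomes continuous when a certain integral changes sign, and a similar criterion holds for the random field Ising model [7]. Critical fluctuations with power–law weights in zero field are treated rigorously in Ref. [8]. These works take the distribution of weights as given. What we add is the extremal statement at finite $N$: the borderline power law is optimal among all weights, for any number of projections, and even if the firing probabilities are unequal.

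In §II we define the models and the exponent. In §III we prove an inequality for the free energy along a line segment and deduce the mean–field bound, and in §IV we attain it. In §V we apply the same inequality to the exact Boltzmann distribution. In §VI we show that the restrictions to sparse firing and attractive quadratic couplings cannot be dropped. Supporting calculations are in the appendices.

## II. Projection models and a critical exponent

### A. Formulating the models

The models of Ref. [2] couple $K$ projections through a matrix $\Lambda$. We call a model *attractive* if $\Lambda$ is positive definite. In mean–field theory this means that every combination of the projections has more variance than it would for independent neurons. Couplings between individual neurons may still have either sign.

Absorbing $\Lambda$ into the weights, we have

$$P(\boldsymbol s)\propto\exp\Big[\sum_nh_ns_n+\tfrac12|\varphi|^2\Big],\qquad\varphi=\sum_nw_ns_n,\tag{2}$$

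where the vectors $w_n$ span $\mathbb R^K$. Define the latent field $\psi=\varphi+\xi$, with $\xi$ an independent standard Gaussian vector. This is the Hubbard–Stratonovich transformation. The field has density proportional to $e^{-f}$, with free energy

$$f(\psi)=\tfrac12|\psi|^2-\sum_n\ln\cosh(h_n+w_n\cdot\psi).\tag{3}$$

Given $\psi$, the neurons fire independently with probabilities $p_n(\psi)=\frac12[1+\tanh(h_n+w_n\cdot\psi)]$. The *exact* firing probabilities are the averages $\langle p_n(\psi)\rangle$.

Mean–field inference produces a stationary point $\psi^\star$ of $f$ at which the $p_n(\psi^\star)$ equal the measured firing probabilities. The Hessian there has eigenvalues $1/\rho_j$. The *gains* $\rho_1\ge\dots\ge\rho_K>1$ are the eigenvalues of the measured covariance of $\varphi$, relative to its covariance for independent neurons. The predicted entropy reduction is [1, 2]

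$$\Delta S_{\rm MF}=\tfrac12\sum_{j=1}^K(\rho_j-\ln\rho_j-1).\tag{4}$$

The solution is *consistent* if $\psi^\star$ is the dominant saddle point, that is, a global minimum of $f$. For equal weights and rates this criterion gives Eq (1), which is a form of the Kearns–Saul inequality [9].

We write $\Delta S$ for the exact entropy reduction, relative to independent neurons with the same exact means. It equals the smallest Kullback–Leibler divergence $D_{\rm KL}(P\|Q)$ over product distributions $Q$.

### B. The exponent

Fix a firing probability $p$ with

$$0<p<p_c=\tfrac12\big(1-1/\sqrt3\big)\approx0.211,$$

and put $\mu=2p-1=-\tanh\eta$ and $\sigma^2=1-\mu^2$. The threshold $\mu^2=1/3$ is familiar as the tricritical point of the mean–field Ising model in a bimodal random field [10].

The nonlinear response of a neuron, averaged over inputs $\pm x$, is described by

$$G(x)=\frac{\ln(1+\sigma^2\sinh^2x)}{\sigma^2x^2}-1\tag{5}$$

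and by $g=\frac12(x^2G)''$. With $\tau=\tanh x$,

$$g(x)=\frac{\mathrm{sech}^2(\eta+x)+\mathrm{sech}^2(\eta-x)}{2\sigma^2}-1=\frac{\tau^2\,[\,3\mu^2-1-\mu^2(1+\mu^2)\tau^2\,]}{(1-\mu^2\tau^2)^2}.\tag{6}$$

Both functions are $O(x^2)$ at the origin and tend to $-1$ at infinity. On $x>0$ the function $g$ changes sign once, from positive to negative. Thus small inputs make a sparse neuron more responsive, which favors a second well, while large inputs saturate it.

These two effects balance at a unique $\beta\in(0,2)$, for which

$$\int_0^\infty g(x)\,\frac{dx}{x^{1+\beta}}=\int_0^\infty G(x)\,\frac{dx}{x^{1+\beta}}=0.\tag{7}$$

Our exponent is

$$\gamma(p)=\frac{\beta}{2+\beta}.\tag{8}$$

Appendix A shows that $\beta$ is well defined, that $\gamma$ increases continuously from $0$ to $1/2$ as $p$ goes from $0$ to $p_c$, and that Eq (7) is equivalent to

$$\mathrm{Re}\,\zeta\big(2+\beta,\ \tfrac12+i\eta/\pi\big)=0,\tag{9}$$

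where $\zeta$ is the Hurwitz zeta function. Numerically, $\gamma(0.02)\approx0.07$ and $\gamma(0.1)\approx0.27$.

Below, $c$ and $C$ are positive constants that may change from line to line. They depend on $p$ and on fixed auxiliary parameters, but not on $N$, $K$, the weights, or the fields.

## III. A bound for all projections

A large gain means that $f$ is nearly flat along a long segment. We first show that if such a segment is too long, then $f$ must be lower somewhere on its extension. We allow the segment to be random, since this will give the exact results of §V.

### A. The free energy along a chord

Let $\bar\psi$ and $d$ be random vectors with finite second moments, and consider the chord with endpoints $\bar\psi\pm d$. We write $\mathbb E$ for the average over chords. Set

$$u_n=h_n+w_n\cdot\bar\psi,\qquad v_n=w_n\cdot d,\qquad a_n=v_n^2\,\mathrm{sech}^2u_n,$$

$$\ell_n(t)=\ln\big[1+\mathrm{sech}^2u_n\,\sinh^2(tv_n)\big],\qquad\Phi(t)=\mathbb E\,[f(\bar\psi+td)+f(\bar\psi-td)].$$

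The identity $\cosh(u+v)\cosh(u-v)=\cosh^2u+\sinh^2v$ gives

$$\Phi(t)-\Phi(0)=t^2D-\mathcal L(t),\qquad D=\mathbb E|d|^2,\qquad\mathcal L(t)=\mathbb E\sum_n\ell_n(t).\tag{10}$$

We also need

$$A=\mathbb E\sum_na_n,\qquad B=\mathbb E\sum_{n:\,p_n(\bar\psi)>p}a_n,\qquad M=\mathbb E\sum_n\ell_n(1)\min(v_n^2,1).$$

Here $A$ measures the linear response, $B$ is the part of it due to neurons that fire more often than $p$, and $M$ measures the nonlinearity.

**Chord inequality.** *Fix $p<p_1<p_c$ and let $R>0$. Suppose that*

*(i) $p_n(\bar\psi\pm d)\le p_1$ for all $n$, with probability one;*

*(ii) $\Phi(t)\ge\Phi(1)-R$ for all $t\ge0$.*

*Then $M\le CR$, $\;D\le A+CR$, and*

$$D\le C\,(R+B)\Big(1+\frac N{R+B}\Big)^{\gamma}.\tag{11}$$

The right side of Eq (11) is increasing in $R+B$, so upper bounds on $R$ and $B$ are enough to apply it.

*Proof.* At $t=0$, condition (ii) says that $D\le\mathcal L(1)+R$. For $t\ge1$ it says that $\mathcal L(t)\le\mathcal L(1)+(t^2-1)D+R$. Together these give

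$$t^{-2}\mathcal L(t)\le\mathcal L(1)+R\qquad(t\ge1).\tag{12}$$

A calculation for one neuron (Appendix B) shows that under (i) there is a $t_0>1$, depending only on $p_1$, such that

$$\ell_n(1)\ge a_n,\qquad t_0^{-2}\ell_n(t_0)-\ell_n(1)\ge c\,\ell_n(1)\min(v_n^2,1).\tag{13}$$

Hence $M\le CR$.

For $|v_n|\le1$ we have $\ell_n(1)\le\mathrm{sech}^2u_n\sinh^2v_n\le a_n(1+v_n^2)$. For $|v_n|>1$ the whole of $\ell_n(1)$ is counted in $M$. Therefore $\mathcal L(1)\le A+M$, and $D\le A+CR$.

Let $\sum'$ run over neurons with $p_n(\bar\psi)\le p$, and put $A'=A-B$. Since $\sigma^{-2}\ln(1+\sigma^2z)$ decreases with $\sigma$, these neurons obey $t^{-2}\ell_n(t)\ge a_n[1+G(tv_n)]$. The others have $\ell_n\ge0$. Equation (12) therefore implies

$$\mathbb E\,{\sum_n}'a_nG(tv_n)\le B+CR\qquad(t\ge1).\tag{14}$$

We now add up these constraints over all scales $t$. For $x>0$ define

$$H(x)=\beta x^\beta\int_0^xG(y)\frac{dy}{y^{1+\beta}}=-\beta x^\beta\int_x^\infty G(y)\frac{dy}{y^{1+\beta}}.$$

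The two forms agree by Eq (7), and this is where the value of $\beta$ matters. Using $G(y)\le Cy^2$ in the first form and $-1\le G(y)\le-1+2/(\sigma^2y)$ in the second, we find

$$1-\frac2{\sigma^2x}\le H(x)\le C\min(x^2,1).\tag{15}$$

For any $T\ge1$,

$$T^{-\beta}H(Tx)=H(x)+\beta\int_1^TG(tx)\frac{dt}{t^{1+\beta}}.$$

Put $x=|v_n|$, multiply by $a_n$, and apply $\mathbb E\sum'$. By Eqs (13–15), the right side becomes at most $CM+B+CR$. On the left we use Eq (15) and the Cauchy–Schwarz bound $\mathbb E\sum'|v_n|\,\mathrm{sech}^2u_n\le\sqrt{NA'}$. The result is

$$A'-\frac{2\sqrt{NA'}}{\sigma^2T}\le C(R+B)\,T^\beta.$$

If $A'>0$, choose $T=\max(1,\,4\sigma^{-2}\sqrt{N/A'})$, so that the left side is at least $A'/2$. Then either $A'\le C(R+B)$, or $A'^{\,1+\beta/2}\le C(R+B)N^{\beta/2}$. The second alternative means $A'\le C(R+B)^{1-\gamma}N^\gamma$. Since $D\le A'+B+CR$, Eq (11) follows. ∎

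### B. The spectrum of a consistent model

We can now extend Eq (1) to arbitrary attractive projections.

**Theorem 1.** *Let $p<p_c$. If an attractive model has a consistent mean–field solution with $p_n(\psi^\star)\le p$ for all $n$, then*

$$\rho_j\le C\,(N/j)^\gamma\quad(j=1,\dots,K),\qquad\Delta S_{\rm MF}\le C\,K\,(N/K)^\gamma.\tag{16}$$

*Proof.* Let $p_1=(p+p_c)/2$ and $\eta_1=\mathrm{atanh}(1-2p_1)<\eta$. Take $\bar\psi=\psi^\star$, so that $u_n\le-\eta$ and $B=0$.

Let $V$ be the span of the Hessian eigenvectors with eigenvalues $1/\rho_1,\dots,1/\rho_j$. The set

$$\{d\in V:\ |w_n\cdot d|\le|u_n|-\eta_1\ \text{ for all }n\}$$

is a bounded polytope of dimension $j$ with the origin in its interior. Following a standard device from convex geometry, we choose $d$ to be a vertex. Then (i) holds, and at least $j$ of the constraints are equalities.

Each of these $j$ neurons has $|v_n|\ge\eta-\eta_1$ and

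$$\mathrm{sech}\,u_n\,\sinh|v_n|=\frac{\sinh|v_n|}{\cosh(|v_n|+\eta_1)}\ge e^{-\eta_1}\tanh(\eta-\eta_1).$$

Each therefore contributes at least a constant to $M$, however rarely it fires. Thus $M\ge cj$.

Consistency gives $\Phi(t)\ge\Phi(0)$ for all $t$. By Eqs (10, 13),

$$\Phi(1)-\Phi(0)\le D-A=d^{\,T}\nabla^2f(\psi^\star)\,d\le D/\rho_j.$$

So (ii) holds with $R=D/\rho_j$. The chord inequality gives $R\ge cM\ge cj$, and then

$$\rho_j=D/R\le C(1+N/R)^\gamma\le C(N/j)^\gamma.$$

Summing over $j$ in Eq (4) bounds the entropy reduction. ∎

In particular, a consistent attractive model of a sparse population needs $K\propto N$ projections to achieve an extensive $\Delta S_{\rm MF}$. It then has of order $N^2$ parameters, as many as the full pairwise model.

## IV. Optimal projections

The proof suggests that the best weights spread the neurons across scales so that Eq (7) produces a cancellation. Such weights do attain the bound, and their free energy has only one well.

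**Theorem 2.** *Let $p<p_c$. There are constants $c,C$ such that whenever $2\le\rho\le c(N/K)^\gamma$, there are weights $w_n\in\mathbb R^K$ with the following properties. Write $\delta=\rho\,(K/N)^\gamma$.*

*(a) With $h_n=-\eta$, the free energy is strictly convex. The mean–field solution is consistent, with $p_n(\psi^\star)=p$ and $\rho_1=\dots=\rho_K=\rho$.*

*(b) The fields can be adjusted, keeping $f$ strictly convex, so that every exact firing probability equals $p$ and*

$$\Delta S\ge\tfrac K2\,(\rho-\ln\rho-1-C\delta\rho).\tag{17}$$

*(c) In the adjusted model with $K=1$, if $\rho\to\infty$ and $\delta\to0$, then $\varphi/\sqrt\rho$ converges in law to a standard Gaussian. The variance of $\varphi$ for independent neurons tends to $1$.*

Taking $\delta$ to be a small constant, and $K=j$ for the first bound, shows that both bounds in Eq (16) are sharp.

### A. Mean–field solution

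Form $K$ independent blocks of $m=\lfloor N/2K\rfloor$ pairs of neurons, with one projection per block. Leftover neurons get weight zero and field $-\eta$. Entropy reductions add over blocks, so we need only study one block. For small $c$ the hypothesis makes $N/K$ large, so $m\ge N/4K$.

Let $\alpha=2+\beta$. Give pair $i$ the weights $\pm b_i$, where

$$b_i=b\,i^{-1/\alpha}=b\,i^{-(1-\gamma)/2},\qquad2\sigma^2\sum_{i=1}^mb_i^2=1-\frac1\rho.\tag{18}$$

Since $\sum_{i\le m}i^{-2/\alpha}\ge m^\gamma$ and $4/\alpha>1$,

$$b^2\le C\delta/\rho,\qquad\sum_ib_i^4\le C\delta^2/\rho^2.\tag{19}$$

The free energy $f_0$ with fields $-\eta$ is even. By Eq (6),

$$f_0''(\psi)=\frac1\rho-2\sigma^2b^2\sum_{i=1}^m\phi(i),\qquad\phi(x)=x^{-2/\alpha}g(t\,x^{-1/\alpha}),\qquad t=b|\psi|.$$

Both $g(z)$ and $zg'(z)$ are bounded. Hence $|\phi(x)|\le Cx^{-2/\alpha}$ and $|\phi'(x)|\le Cx^{-1-2/\alpha}$, uniformly in $t$. The sum therefore differs from $\int_0^m\phi\,dx$ by at most $C$. For $t>0$,

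$$\int_0^m\phi(x)\,dx=\alpha t^\beta\int_{tm^{-1/\alpha}}^\infty g(z)\frac{dz}{z^{1+\beta}}\le0,$$

because the complete integral vanishes and $g$ changes sign once, from positive to negative. Thus

$$f_0''(\psi)\ge(1-C\delta)/\rho\quad\text{for all }\psi,\qquad f_0''(0)=1/\rho.\tag{20}$$

For small $c$ this proves (a), with $\psi^\star=0$.

### B. Exact solution

Fluctuations of $\psi$ shift the firing probabilities, and we must correct for this. Give both members of pair $i$ the field $\mathrm{atanh}\,m_i$, where

$$|m_i-\mu|\le\rho\,b_i^2.\tag{21}$$

The right side is at most $C\delta$, so the fields move by at most $C\rho b_i^2$. The free energy stays even, and $f''$ changes by at most $C\rho\sum_ib_i^4\le C\delta^2/\rho$. Also $|f''''|\le C\sum_ib_i^4$. For small $c$ we obtain

$$\frac1{2\rho}\le\frac{1-C\delta}\rho\le f''(\psi)\le\frac{1+C\delta^2}\rho+\frac{C\delta^2\psi^2}{\rho^2}.\tag{22}$$

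Integration by parts gives $\langle\psi f'\rangle=1$, so $\langle\psi^2\rangle\le2\rho$.

By symmetry both members of pair $i$ have the same exact mean, $\langle s_i\rangle=\langle\tanh(\mathrm{atanh}\,m_i+b_i\psi)\rangle$. Since $\langle\psi\rangle=0$ and $|\tanh''|\le1$,

$$|\langle s_i\rangle-m_i|\le\tfrac12b_i^2\langle\psi^2\rangle\le\rho\,b_i^2.$$

The continuous map $m_i\mapsto\mu+m_i-\langle s_i\rangle$ therefore sends the box (21) into itself. By Brouwer's theorem it has a fixed point, at which every $\langle s_i\rangle$ equals $\mu$.

For this model, $1=\langle\psi f'\rangle^2\le\langle\psi^2\rangle\langle f'^2\rangle=\langle\psi^2\rangle\langle f''\rangle$. With Eq (22) this gives

$$\langle\varphi^2\rangle=\langle\psi^2\rangle-1\ge\rho-1-C\delta\rho.$$

Let $P_{\rm ind}$ describe independent neurons with mean $\mu$. The Gibbs variational inequality says that

$$\Delta S=D_{\rm KL}(P\|P_{\rm ind})\ge\tfrac12\langle\varphi^2\rangle-\ln\langle e^{\varphi^2/2}\rangle_{\rm ind}.$$

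By Eq (20),

$$\langle e^{\varphi^2/2}\rangle_{\rm ind}=\int\frac{d\psi}{\sqrt{2\pi}}\,e^{f_0(0)-f_0(\psi)}\le\Big(\frac\rho{1-C\delta}\Big)^{1/2}.$$

This proves (b).

In the limit (c), Eq (22) shows that $f(\sqrt\rho\,y)-f(0)$ tends to $y^2/2$ and is at least $y^2/4$. By dominated convergence $\psi/\sqrt\rho$ has a standard Gaussian limit, and so does $\varphi/\sqrt\rho=(\psi-\xi)/\sqrt\rho$. The independent variance is $1-1/\rho$ by Eq (18). ∎

## V. Beyond the mean–field approximation

Reference [2] stresses that a mean–field model need not be well described by the mean–field approximation. Could the exponent $\gamma$ be a property of the approximation alone? To see that it is not, we draw the chord between two independent samples of the latent field.

### A. Fluctuations within the sparse phase

Let $\Omega_1,\Omega_2\subset\mathbb R^K$ have probabilities $q_1,q_2>0$. Draw $\psi_1$ and $\psi_2$ independently from the distribution of $\psi$ conditioned on these sets, and put $\bar\psi=(\psi_1+\psi_2)/2$ and $d=(\psi_1-\psi_2)/2$.

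Add a constant to $f$ so that $\int e^{-f}=1$, and let $S[\cdot]$ denote differential entropy. For $t\ge0$,

$$\mathbb Ef(\bar\psi+td)\ \ge\ S\big[\tfrac{1+t}2\psi_1+\tfrac{1-t}2\psi_2\big]\ \ge\ S[\psi_1]-K\ln2\ =\ \mathbb Ef(\psi_1)+\ln q_1-K\ln2.$$

The first step is Gibbs' inequality. The second holds because adding an independent vector cannot lower the entropy, and $(1+t)/2\ge1/2$. The same argument applies to $\bar\psi-td$, with the two samples exchanged. So condition (ii) holds in every attractive model, with

$$R=2K\ln2+\ln\frac1{q_1q_2}.\tag{23}$$

No assumption about the minima of $f$ is needed.

**Theorem 3.** *Let $p<p_c$. In any attractive model, let $\Omega$ be the set of $\psi$ at which all $p_n(\psi)\le p$, and suppose it has probability $q>0$. With $K_q=K+\ln(1/q)$,*

$$\mathrm{Tr}\,\mathrm{Cov}(\psi\mid\Omega)\le C\,K_q\,(1+N/K_q)^\gamma.$$

*Proof.* Take $\Omega_1=\Omega_2=\Omega$. Condition (i) holds, and $B=0$ because $\Omega$ is convex. The trace equals $2D$, so Eqs (11, 23) give the result. ∎

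### B. Entropy and the distribution of activity

Experiments constrain the mean firing probabilities, not their values at each $\psi$. For sufficiently sparse activity, the means are enough. We first consider models with any number of projections.

**Theorem 4.** *Let $p\le0.07$, $\varepsilon>0$, and $N\ge2$. If an attractive model has convex $f$ and all exact firing probabilities at most $p$, then*

$$\Delta S\le C\,(\ln N)^4\,K\,(N/K)^{\gamma+\varepsilon}.$$

The proof is in Appendix C. Together with Theorem 2(b), it shows that for large $N/K$ the best exact entropy reduction in this class is $K(N/K)^\gamma N^{o(1)}$.

With one projection we need neither convexity nor attraction, and the conclusion concerns the measurable distribution of $\varphi$.

**Theorem 5.** *Let $p\le0.1$. Consider a sequence of models $P\propto\exp[\sum_nh_ns_n+\frac12\Lambda\varphi^2]$ with one projection and all exact firing probabilities at most $p$. The fields, the weights, and the real coupling $\Lambda$ may depend on $N$. Let $\Delta_N=\sum_nw_n^2\,\mathrm{Var}(s_n)$. If $(\varphi-x_N)/L_N$ converges in law to a distribution without atoms, for some $x_N$ and $L_N>0$, then*

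$$L_N^2/\Delta_N\le N^{\gamma+o(1)}.$$

The proof is in Appendix D. Theorem 2(c) gives a Gaussian limit on every scale $1\ll L_N^2/\Delta_N\ll N^\gamma$. On scales larger than $N^\gamma$ by any power of $N$, every limiting distribution contains a delta function, whatever the weights.

## VI. Escaping the bound

**Denser firing.** For $p_c\le p\le1/2$, Eq (6) gives $g\le0$. Take equally many weights $+b$ and $-b$, normalized as in Eq (18). Then $f_0''\ge f_0''(0)=1/\rho$ everywhere, so every gain $\rho$ is consistent. The threshold $p_c$ in Theorem 1 cannot be raised.

**One repulsive pattern.** Inhibition is known to remove bimodality from pairwise models [4], and here one repulsive projection is enough. Split the population into equal halves $I_1$ and $I_2$. For $0<\lambda<1$, take the energy

$$E=\eta\sum_ns_n+\frac{2\lambda}{N\sigma^2}\sum_{n\in I_1}(s_n-\mu)\sum_{n'\in I_2}(s_{n'}-\mu).$$

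The difference between the halves is an attractive pattern, with mean–field gain $1/(1-\lambda)$. Their sum is a repulsive pattern, with gain $1/(1+\lambda)>1/2$.

Write the mean fields on the two halves as $-\eta+z_1$ and $-\eta+z_2$. Since $\tanh(z-\eta)-\mu=\sigma^2/(\coth z+\mu)$, a nonzero solution of the mean–field equations obeys

$$z_1=-\frac\lambda{\coth z_2+\mu},\qquad z_2=-\frac\lambda{\coth z_1+\mu}.$$

Then $z_1$ and $z_2$ have opposite signs, and $\coth z_1-\lambda/z_1=\coth z_2-\lambda/z_2$. This is impossible, because $\coth z-\lambda/z$ has the sign of $z$. So $z_1=z_2=0$ is the only solution, for any $p$, while the attractive gain diverges as $\lambda\to1$. A projection that is inconsistent on its own can thus become consistent when a repulsive one is added.

**A non–quadratic potential.** Draw $x$ uniformly from $[p/2,p]$, and let the neurons fire independently with probability $x$. The resulting distribution is exchangeable, so it is exactly the distributional model of Ref. [2] for the summed activity. Its entropy is at most $\ln(N+1)+N\langle S_2(x)\rangle$, where $S_2$ is the binary entropy. The independent entropy is $NS_2(\langle x\rangle)$. By strict concavity of $S_2$, one projection gives $\Delta S\ge cN$ for large $N$.

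## VII. Conclusion

For the summed activity, mean–field consistency allows only a bounded gain in variance. Over all attractive projections of a sparse population, the largest possible gain is of order $N^{\gamma(p)}$, and the largest entropy reduction from $K$ projections is of order $K(N/K)^{\gamma(p)}$. Informative projections therefore need not produce a double well. But no choice of $o(N)$ of them makes a consistent attractive model extensively informative, while a single distributional constraint can.

The bound on the spectrum has the same form as the scaling of covariance eigenvalues within clusters of hippocampal neurons, for which the preprint of Ref. [11] reports an exponent $0.71\pm0.15$. Our exponent is always below $1/2$. The comparison is only suggestive, since those clusters are small and we have not optimized our constants.

We have not determined the limits of models that mix attractive and repulsive patterns. The example in §VI shows that testing their projections one at a time can be misleading.

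## Appendix A: Properties of the exponent

For $0<\beta<2$ both integrals in Eq (7) converge. Two integrations by parts show that the second is $2/[(1+\beta)(2+\beta)]$ times the first.

Let $x_0$ be the positive zero of $g$. The function

$$\beta\mapsto\int_0^\infty g(x)\,(x_0/x)^\beta\,\frac{dx}x$$

is continuous, and it is strictly increasing because $g(x)\ln(x_0/x)>0$ for $x\ne x_0$. It tends to $-\infty$ as $\beta\to0$ and to $+\infty$ as $\beta\to2$. So there is a unique root $\beta(p)$, and the integrals have the sign of $\beta-\beta(p)$.

At fixed $\beta$ the integrals are continuous in $p$, so $\beta(p)$ is continuous. It is increasing because $G$ decreases pointwise with $p$. As $p\to0$, $G$ increases to $x^{-2}\sinh^2x-1$, whose integral diverges for every $\beta$, so $\beta(p)\to0$. At $p=p_c$ we have $g<0$ on $x>0$, so $\beta(p)\to2$ as $p\to p_c$.

For Eq (9), let $z_k=\pi(k+\frac12)+i\eta$. The product formula for $\cosh$ gives, for real $x$,

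$$1+\sigma^2\sinh^2x=\frac{\cosh(\eta+x)\cosh(\eta-x)}{\cosh^2\eta}=\prod_{k\ge0}\big|1+x^2/z_k^2\big|^2.$$

Taking the logarithm and subtracting its quadratic term,

$$\sigma^2x^2G(x)=2\,\mathrm{Re}\sum_{k\ge0}\big[\ln(1+x^2/z_k^2)-x^2/z_k^2\big].$$

By scaling and analytic continuation in $z_k$, the integral of the $k$th bracket against $x^{-3-\beta}$ is $-c_\beta z_k^{-2-\beta}$, with $c_\beta>0$. The integral of its absolute value is $O(|z_k|^{-2-\beta})$, so we may sum term by term. This gives Eq (9).

## Appendix B: A single sparse neuron

Here we prove Eq (13). We drop the index $n$ and take $v>0$. Condition (i) says that $u+v\le-\eta_1$, where $\eta_1=\mathrm{atanh}(1-2p_1)$. Since $p_1<p_c$, we can fix $\kappa\in(0,\eta_1)$ with $\mathrm{sech}^2(\eta_1-\kappa)<2/3$.

Put $y=\mathrm{sech}^2u\,\sinh^2x$ and $k(x)=\ln(1+y)$, so that $\ell(t)=k(tv)$. For $0<x\le v+\kappa$ we have $\cosh u\ge\cosh x\cosh(\eta_1-\kappa)$, and so

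$$y\le\mathrm{sech}^2(\eta_1-\kappa)\tanh^2x.$$

Using $(1+y)\ln(1+y)\le y+y^2/2$,

$$\frac{k'(x)}{k(x)}=\frac{2y\coth x}{(1+y)\ln(1+y)}\ge\frac{2\coth x}{1+y/2}.$$

Since $\coth x\ge1$ and $x\coth x\ge1+\frac13\tanh^2x$, on this range we obtain

$$\frac{k'}k\ge\frac32,\qquad\frac{xk'}k\ge2+c\tanh^2x.$$

The second inequality shows that $k(x)/x^2$ increases, so $\ell(1)\ge a$.

Now take $t_0=e^{\kappa/2}$. If $t_0v\le v+\kappa$, the second inequality gives $\ell(t_0)\ge t_0^{\,2+c\tanh^2v}\,\ell(1)$. Otherwise the first gives $\ell(t_0)\ge k(v+\kappa)\ge t_0^3\,\ell(1)$. Either case implies Eq (13).

## Appendix C: Entropy with a convex free energy

Let $P_x$ be the product distribution of the neurons given $\psi=x$. Completing the square in Eq (2),

$$P(\boldsymbol s)=Z_x^{-1}P_x(\boldsymbol s)\,e^{|\varphi-x|^2/2},\qquad Z_x\ge1.\tag{C1}$$

Take $x=\psi_0\equiv\langle\psi\rangle=\langle\varphi\rangle$. Then

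$$\Delta S\le D_{\rm KL}(P\|P_{\psi_0})\le\tfrac12\mathrm{Tr}\,\mathrm{Cov}(\varphi)\le\tfrac12\mathrm{Tr}\,\mathrm{Cov}(\psi).$$

To prove Theorem 4 it remains to bound this trace.

Since $f$ is convex, every nonzero linear function of $\psi$ has a log–concave density. We use three standard facts about a log–concave variable $U$ with mean zero and standard deviation $\tau$ [12, §5]:

- $\Pr(U\ge0)\ge1/e$.
- Its density is at most $1/\tau$.
- $\Pr(|U|>r\tau)\le e^{1-r}$. In particular $\langle U^4\rangle\le C\tau^4$.

Let $U_n=w_n\cdot(\psi-\psi_0)$ have standard deviation $\tau_n$. The first two facts give $\Pr(U_n\ge\tau_n/40)\ge1/e-1/40$, which also holds trivially if $w_n=0$. Since $p_n$ increases with $U_n$ and has mean at most $0.07$,

$$p_n(\psi)\le\frac{0.07}{1/e-1/40}<p_1\equiv\frac5{24}<p_c\qquad\text{whenever }U_n\le\tau_n/40.\tag{C2}$$

**The chord.** Let $r=r_0+\ln N$, with $r_0$ a large absolute constant, and let $\theta=1/(50r)$. The event $\mathcal E$ that all $|U_n|\le r\tau_n$ fails with probability at most $e^{1-r_0}$. Draw $\psi_1,\psi_2$ independently conditioned on $\mathcal E$, and use $\psi_0+\theta(\psi_i-\psi_0)$ as the endpoints. Along this chord $|U_n|\le\tau_n/50$, so (i) holds.

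By the fourth moment bound and Cauchy–Schwarz, conditioning removes at most half of the second moment of any linear function of $\psi_1-\psi_2$, provided $r_0$ is large. Thus for every vector $z$,

$$\mathbb E(z\cdot d)^2\ge\tfrac14\theta^2\,\mathrm{Var}(z\cdot\psi).\tag{C3}$$

Let $\psi_{\min}$ minimize $f$. Convexity and integration by parts give

$$f(\psi_0)-\min f\le\langle f\rangle-\min f\le\langle\nabla f\cdot(\psi-\psi_{\min})\rangle=K.$$

Conditioning on $\mathcal E$ at most doubles the mean of $f-\min f$. By convexity again, $\Phi(1)\le2\min f+4K$. So (ii) holds with $R=4K$.

**Neurons that fire too often.** Choose $p'\in(p,p_1)$ with $\gamma(p')\le\gamma+\varepsilon$, and let $\eta'=\mathrm{atanh}(1-2p')$. We apply the chord inequality with $p'$ in place of $p$.

Consider a neuron for which $p_n(\bar\psi)>p'$ with positive probability. Since $p_n$ is $\frac12$–Lipschitz in $U_n$, we have $p_n(\bar\psi)\le p+\tau_n$, and so $\tau_n\ge p'-p$. Using also Eq (C2), its local field at $\psi_0$ obeys

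$$-\eta'-\tau_n/50\le h_n+w_n\cdot\psi_0\le-\eta_1-\tau_n/40.$$

This forces $\tau_n\le C$, and hence $|u_n|,|v_n|\le C$ on every chord. By Eqs (13, C3),

$$\mathbb E\,\ell_n(1)\min(v_n^2,1)\ge c\,\mathbb Ev_n^4\ge c\,(\mathbb Ev_n^2)^2\ge c\,\theta^2\,\mathbb Ea_n.$$

Summing over these neurons gives $B\le C\theta^{-2}M\le C\theta^{-2}K$. Equations (11, C3) and $K\le N$ now yield

$$\mathrm{Tr}\,\mathrm{Cov}(\psi)\le4\theta^{-2}D\le C\theta^{-4}K(N/K)^{\gamma+\varepsilon}.$$

Since $\theta^{-1}\le C\ln N$, Theorem 4 follows. ∎

## Appendix D: Limiting distributions for a single projection

Here we prove Theorem 5, and constants may also depend on the sequence of models. Rescaling $\varphi$, we can take $\Lambda\in\{-1,0,1\}$. It is enough to show that for each $\varepsilon>0$, every subsequence has a further subsequence on which $L_N^2\le C\Delta_NN^{\gamma+\varepsilon}$. We may therefore assume that one of the following three cases holds throughout.

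**Repulsive or zero coupling.** Write $\varphi=w_ns_n+\varphi_n$. Conditioning on $s_n$ tilts the distribution of the other neurons by $e^{\Lambda w_ns_n\varphi_n}$. For $\Lambda\le0$, the conditional mean of $\varphi_n$ is therefore nonincreasing in $w_ns_n$, and $\mathrm{Cov}(w_ns_n,\varphi_n)\le0$. Summing over $n$ gives $\mathrm{Var}(\varphi)\le\Delta_N$. A limit without atoms then requires $L_N^2\le C\Delta_N$.

**Attractive coupling, $L_N$ bounded.** There is a constant $C_0$ with $\Pr(|\varphi-x_N|\le C_0)\ge1/2$. Equation (C1) at $x=x_N$ then gives $Z\equiv Z_x\le2e^{C_0^2/2}$, and it also gives $P_x\le ZP$.

It follows that the variance of each $s_n$ under $P_x$ is at most $Z\,\mathrm{Var}(s_n)$. So the variance of $\varphi$ under $P_x$ is at most $Z\Delta_N$. By Chebyshev's inequality, some interval of length $2\sqrt{2Z\Delta_N}$ has probability at least $1/2$ under $P_x$, and hence at least $1/(2Z)$ under $P$. Again a limit without atoms requires $L_N^2\le C\Delta_N$.

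**Attractive coupling, $L_N\to\infty$.** Now $(\psi-x_N)/L_N$ has the same limit as $(\varphi-x_N)/L_N$. Let $\Omega_1$ be the interval on which this variable lies between the $0.485$ and $0.495$ quantiles of the limit. Define $\Omega_2$ in the same way from the $0.505$ and $0.515$ quantiles.

Use the chord of §V A. For large $N$, Eq (23) gives $R\le C$, and the gap between the intervals gives $|d|\ge cL_N$. Every point $x$ of the chord has probability at least $0.48$ on each side of it. Since each $p_n$ is monotone,

$$p_n(x)\le\langle p_n\rangle/0.48\le5/24<p_c.\tag{D1}$$

So (i) holds with $p_1=5/24$.

Choose $p'\in(p,p_1)$ with $\gamma(p')\le\gamma+\varepsilon$, and apply the chord inequality with $p'$ in place of $p$. For each value of $\bar\psi$,

$$p_n(\bar\psi)-p\le\big\langle\min(1,|w_n||\psi-\bar\psi|)\big\rangle.$$

The variables $|\psi-\bar\psi|/L_N$ are tight, uniformly over chords. Hence $p_n(\bar\psi)>p'$ forces $|w_n|L_N\ge c$, and so $|v_n|\ge c$. This gives $B\le CM\le C$. By Eq (11),

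$$cL_N^2\le D\le CN^{\gamma+\varepsilon}.$$

Finally, Eq (D1) and $\langle p_n\rangle\le0.1$ imply $\mathrm{sech}^2u_n\le4p_n(\bar\psi)\le3\,\mathrm{Var}(s_n)$. Thus $D\le A+CR\le3\Delta_ND+C$. Since $D\to\infty$, we have $\Delta_N\ge1/4$ for large $N$, which completes the proof. ∎

## References

[1] S. Cocco, R. Monasson, and V. Sessak, Physical Review E **83**, 051123 (2011).

[2] L. Di Carlo, F. Mignacco, C. W. Lynn, and W. Bialek, "Neural subspaces, minimax entropy, and mean–field theory for networks of neurons," arXiv:2508.02633 (2025).

[3] L. Di Carlo, F. Mignacco, C. W. Lynn, and W. Bialek, "Extended mean–field theories for networks of real neurons," arXiv:2504.15197 (2025).

[4] V. Rostami, P. Porta Mana, S. Grün, and M. Helias, PLoS Computational Biology **13**, e1005762 (2017); arXiv:1605.04740.

[5] D. P. Carcamo and C. W. Lynn, "Emergence of criticality in models of real neurons," arXiv:2609.09438 (2026).

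[6] F. Iglói and L. Turban, Physical Review E **66**, 036140 (2002); arXiv:cond-mat/0206522.

[7] S. H. Lee, H. Jeong, and J. D. Noh, Physical Review E **74**, 031118 (2006); arXiv:cond-mat/0606179.

[8] S. Dommers, C. Giardinà, C. Giberti, R. van der Hofstad, and M. L. Prioriello, Communications in Mathematical Physics **348**, 221 (2016); arXiv:1509.07327.

[9] M. Kearns and L. Saul, in *Proceedings of the Fourteenth Conference on Uncertainty in Artificial Intelligence* (1998), p. 311.

[10] A. Aharony, Physical Review B **18**, 3318 (1978).

[11] L. Meshulam, J. L. Gauthier, C. D. Brody, D. W. Tank, and W. Bialek, Physical Review Letters **123**, 178103 (2019); arXiv:1809.08461.

[12] L. Lovász and S. Vempala, Random Structures & Algorithms **30**, 307 (2007).
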